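# Feature Subsampling Sets the Complexity of Approximate Action Extraction for Large Random Forests

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimal action extraction asks for the cheapest change to an input that lifts the output of a tree ensemble to a target. It is NP-hard for arbitrary ensembles. A random forest, however, is not arbitrary: each split is chosen among $m$ features drawn at random from all $D$.

We show that this training rule governs the complexity of the problem. Consider a forest with depth $k$, outputs in $[0,1]$, at most $n$ partitions per feature, and at least order $D\log n/\varepsilon^2$ trees. Given its training set and any cost that is additive over features, we find with high probability an action that costs no more than the optimum and misses the target by at most $\varepsilon$. Up to a polynomial factor, the time is $(Dn)^{O(mk^2/\varepsilon^2)}$. For small fixed $\varepsilon$, randomized Gap-ETH implies that the exponent $mk^2$ is optimal up to a logarithmic factor, even for forests grown by Breiman's procedure with a depth limit. For binary features, bounded depth and an inverse-polylogarithmic $\varepsilon$, we also determine the dependence on the number of trees under randomized ETH, away from two boundaries. It is not monotone: adding trees can make the problem much easier.

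**Keywords:** actionable knowledge, random forest, feature subsampling, linear programming, fine-grained complexity

## 1. INTRODUCTION

Additive tree models (ATMs), such as random forests and boosted trees, are standard tools for decisions about credit and health. A rejected applicant or a treating physician needs to know what change would reverse a prediction, and at what cost. Cui, Chen, He and Chen [11] formalized this as *optimal action extraction* (OAE). They proved it NP-hard and solved it by integer programming. The same problem underlies counterfactual explanation and robustness verification.

Their paper describes a random forest in two ways. In its training procedure, every node chooses among $m=m_{try}$ randomly drawn features. In its hardness proof, the trees are written down by hand, one per clause. This leaves open how hard it is to extract actions from the forests that training produces. The general algorithms known are exponential in the number $D$ of features or the number $T$ of trees [10, 24].

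We answer this question when a small slack $\varepsilon$ is allowed in the output. No assumption is made on the data. Our contributions are as follows.

- **An algorithm with exponent linear in $m$.** For depth $k$, at most $n$ partitions per feature, and at least order $D\log n/\varepsilon^2$ trees, we solve OAE with slack $\varepsilon$ and no loss in cost in time $(Dn)^{O(mk^2/\varepsilon^2)}$, up to a polynomial factor. The algorithm uses the training set. At the classification default $m\approx\sqrt D$ [21], with fixed $\varepsilon$, polylogarithmic depth and polynomial $n$, the bound is $2^{\tilde O(\sqrt D)}$.
- **A matching lower bound for trained forests.** We construct training sets on which Breiman's depth-limited procedure, with its bootstrap and Gini splits, encodes hard instances on order $mk^2/\varepsilon$ variables. Under randomized Gap-ETH, time $2^{o(mk^2)}$ is impossible for small fixed $\varepsilon$.
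- **Three regimes in the number of trees.** Take binary features, bounded depth, $m\approx D^\alpha$ with $0<\alpha<1$, and $\varepsilon=(\ln D)^{-10}$. The problem is polynomial for $T\ll D/m$. Under randomized ETH, its exponent is $T^{1\pm o(1)}$ for $D/m\ll T\ll D$ and $m^{1\pm o(1)}$ for $T\gg D$. Here $\ll$ denotes a polynomial gap.

Section 2 defines the models. Section 3 states the problem and proves the lower bound, and Section 4 gives the algorithm. Section 5 reviews related work. Section 6 treats the number of trees, and Section 7 concludes.

## 2. SUBSAMPLED ADDITIVE TREE MODELS

### 2.1 General model

Each of the $D$ features takes values in a set of at most $n$ *partitions*, where $n\ge2$. The partitions are fixed before training and refine every test that training can use. For example, $n=2$ for binary features, and $n\le N^2$ for midpoint thresholds on $N$ training rows. A test divides the partitions of one feature into two classes. An ATM is a function

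$$F(\mathbf x)=\sum_{t=1}^T w_tf_t(\mathbf x),$$

where each $f_t$ is a binary tree of depth at most $k$ with leaf values in $[0,1]$. The weights are nonnegative, sum to one, and are fixed before training.

*Definition 1.* An ATM is **$m$-subsampled** if its trees are grown in turn, from the root down, by a randomized polynomial-time procedure that obeys the following rule. At each node it draws a fresh, uniformly random set of $m$ *candidate* features, and the node either becomes a leaf or tests a candidate. Otherwise the procedure may use the training set, the earlier trees and fresh random bits in any way.

Given a trained model, a **regrown tree** $f$ is obtained by choosing $t$ with probability $w_t$ and repeating step $t$ with new random bits. The **mean model** is

$$\bar F(\mathbf x)=\mathbb E f(\mathbf x)=\sum_t w_t\,\mathbb E[f_t(\mathbf x)\mid f_1,\dots,f_{t-1}].$$

We identify a node with the sequence $h$ of tests and outcomes leading to it.

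LEMMA 1. *For every $h$ and every feature $i$, a regrown tree satisfies*

$$\Pr[h\text{ is a node of }f\text{ and tests }i]\le \frac mD\,\Pr[h\text{ is a node of }f].\tag{1}$$

PROOF. Whether $h$ is a node is decided before its candidates are drawn. They include $i$ with probability $m/D$. □

LEMMA 2. *Suppose that*

$$\Big(\sum_t w_t^2\Big)^{-1}\ge \frac{18(D\ln n+6)}{\varepsilon^2}.\tag{2}$$

*With probability at least $0.99$ over training, $|F(\mathbf x)-\bar F(\mathbf x)|\le\varepsilon/6$ for all $\mathbf x$.*

PROOF. For fixed $\mathbf x$, the difference is a sum of martingale increments lying in intervals of lengths $w_t$. By the Azuma–Hoeffding inequality, it exceeds $\varepsilon/6$ in absolute value with probability at most $2\exp(-\varepsilon^2/(18\sum_t w_t^2))\le 2e^{-6}n^{-D}$. There are at most $n^D$ points. □

### 2.2 Random forests

In a random forest the trees are independent and $w_t=1/T$, so the left side of (2) is $T$. Our lower bounds concern the following standard procedure [7], for $N$ rows with binary features and labels $\pm1$.

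1. Draw $N$ rows with replacement.
2. At each impure node of depth less than $k$, draw $m$ candidates. Among those that split the node's sample into two nonempty parts, choose one with the largest Gini decrease, breaking ties uniformly. If there is none, make the node a leaf.
3. Give a leaf the value 1 if most of its sample has label $+1$, and 0 otherwise.

We call the result a **Breiman forest** with parameters $(m,k,T)$.

### 2.3 Boosted trees

Definition 1 allows a tree to depend on its predecessors. It therefore covers boosting with per-node column sampling, provided the leaf values lie in a range fixed in advance. After rescaling, $\varepsilon$ is measured relative to the sum of these ranges over all trees.

## 3. THE APPROXIMATE ACTION EXTRACTION PROBLEM

As in [11], the cost of moving from the current input to $\mathbf x$ is $\ell(\mathbf x)=\sum_iC_{i,x_i}$, where each $C_{i,j}$ is rational or $+\infty$. This covers Hamming distance, $p$-th powers of weighted $\ell_p$ distances, and immutable features.

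*Definition 2.* **The $\varepsilon$-OAE problem.** A query consists of costs $C$ and a target $z$. Let $\mathrm{OPT}=\min\{\ell(\mathbf x):F(\mathbf x)\ge z\}$. Whenever OPT is finite, the task is to find $\mathbf x$ with

$$\ell(\mathbf x)\le \mathrm{OPT}\qquad\text{and}\qquad F(\mathbf x)\ge z-\varepsilon.$$

An algorithm receives the model, the training set and the query, and it may run the training procedure. It *solves* the problem if, for every training set, with probability at least $0.9$ over training, it answers each query correctly with probability at least $0.9$. In particular, queries may depend on the trained model.

We use the randomized versions of two standard hypotheses. ETH says that 3SAT on $v$ variables needs time $2^{\Omega(v)}$ [18]. Gap-ETH says the same of distinguishing satisfiable formulas with $O(v)$ clauses from those in which every assignment violates some fixed fraction of the clauses [14, 22]. Sparsification [18], Dinur's quasi-linear PCP [13] and the linear-size reductions of [25] give the following.

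FACT 1. *There are constants $d,\eta>0$ for which the following problems are NP-hard on simple graphs with $v$ vertices and all degrees in $[1,d]$.*

- *Gap-Max-Cut: given $\zeta$, decide whether the largest fraction of edges in a cut is at least $\zeta$ or at most $\zeta-\eta$.*
- *Gap-Vertex-Cover: estimate the size of a minimum vertex cover within $\eta v$.*

*Both need time $2^{v/\operatorname{polylog}v}$ under ETH and $2^{\Omega(v)}$ under Gap-ETH.*

THEOREM 1. *There is a constant $c_0>0$ with the following property. Let $m\ge1$, $k\ge2$, $0<\varepsilon\le c_0$ and $D\ge2mk^2/\varepsilon$, and let $T$ satisfy (2) with $n=2$. Then Gap-Max-Cut on at most $c_0mk^2/\varepsilon$ vertices reduces to one $\varepsilon$-OAE query, with zero costs, on a Breiman forest with parameters $(m,k,T)$ and $D$ binary features. The reduction takes time $T\cdot D^{O(k)}$ and errs with probability at most $0.01$.*

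Fix $\varepsilon\le c_0$ and take the least admissible $T$. The instance has size $D^{O(k)}$, which is $2^{o(mk^2)}$ when $mk/\log D\to\infty$. So Gap-ETH excludes time $2^{o(mk^2)}$ times a polynomial in the input size. This holds even for $m=\lceil\sqrt D\rceil$ with $k=2$ or $k=\lceil\log D\rceil$, and for $m=1$ with growing $k$.

The idea of the proof is that a path tests $k$ features but is offered $mk$ candidates. It therefore has about $mk^2$ chances to meet an edge of a graph hidden in the data. We make the Gini criterion take such an edge when it is offered.

### 3.1 The training set

Let $H$ be a graph on the $D\ge 2k^2$ features, with edge set $E\neq\emptyset$ and maximum degree $\Delta$. For $e=\{i,j\}$, put $\sigma_e(\mathbf u)=1$ if $u_i\ne u_j$ and $\sigma_e(\mathbf u)=-1$ otherwise. Let $U$ be the set of binary vectors with at most $k+2$ ones. Define

$$g(\mathbf u)=\sum_{e\in E}\sigma_e(\mathbf u)\,\mathbf 1[\mathbf u\text{ has at most }k\text{ ones outside }e],$$

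$$\Lambda=(2D+1)^{k+2},\qquad \theta=\Lambda^{-16}.$$

Both $|U|$ and $|g|$ are at most $\Lambda$. The training set has $2\Lambda^{42}$ copies of each $\mathbf u\in U$, of which $\Lambda^{42}+\Lambda^{26}g(\mathbf u)$ have label $+1$. So the mean label at $\mathbf u$ is $\theta g(\mathbf u)$, and $\Lambda^{42}\le N\le D^{O(k)}$.

A *cell* $c$ fixes the values of a set $S$ of features. Write $g(c)=\sum_{\mathbf u\in U\cap c}g(\mathbf u)$. An edge not contained in $S$ contributes zero to $g(c)$, because flipping an unfixed endpoint pairs off its terms. For $|S|\le k$ it follows that:

- if $S$ spans no edge, then $g(c)=0$;
- if $S$ spans exactly one edge $e$, then $g(c)$ is a nonzero integer with sign $\sigma_e(c)$.

### 3.2 The Gini splits

Generate the bootstrap sample as follows. For $t=1,\dots,N$, independently draw $\mathbf u_t$ uniformly from $U$ and a uniform sign $y_t^0$. With probability $\theta|g(\mathbf u_t)|$ set $y_t=\operatorname{sign}g(\mathbf u_t)$, and otherwise set $y_t=y^0_t$. The pairs $(\mathbf u_t,y_t)$ have the law of a bootstrap sample. We call the $y_t^0$ *null labels*.

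Let $N_c$ be the number of sampled rows in $c$, and let $Y_c$ be their label sum. Suppose feature $j$ splits $c$ into $c_0$ and $c_1$. The decrease in count-weighted Gini impurity is $Z_{c,j}^2/2$, where

$$Z_{c,j}=\sqrt{\frac{N_{c_0}}{N_cN_{c_1}}}\,Y_{c_1}-\sqrt{\frac{N_{c_1}}{N_cN_{c_0}}}\,Y_{c_0}.\tag{3}$$

Define $Y^0_c$ and $Z^0_{c,j}$ in the same way from the null labels.

LEMMA 3. *With probability at least $1-9/\Lambda$, the following hold for every cell $c$ that fixes a set $S$ of at most $k$ features.*

*(a) The cell contains sampled rows with both labels.*

*(b) If $S$ spans no edge, then $Y_c$ and $Y_c^0$ are nonzero and have the same sign. If $S$ spans exactly one edge $e$, then $Y_c$ has sign $\sigma_e(c)$.*

*(c) Suppose $|S|<k$ and $S$ spans no edge. The features $j\notin S$ with no neighbor in $S$ have distinct values $|Z^0_{c,j}|$, and $|Z_{c,j}|$ orders them in the same way. Every $j\notin S$ with exactly one neighbor in $S$ has a larger $|Z_{c,j}|$ than all of them.*

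PROOF. At most $\Lambda$ cells fix at most $k+1$ features. Each meets $U$, so it receives a given draw with probability at least $1/\Lambda$. Also $\operatorname{Var}Y_c^0\le N$, while $Y_c-Y^0_c$ has mean $M_c=N\theta g(c)/|U|$ and variance at most $4\theta\Lambda N$. By Chebyshev's inequality, with probability at least $1-3/\Lambda$ all these cells satisfy

$$N_c\ge \frac N{2\Lambda},\qquad |Y^0_c|\le\Lambda\sqrt N,\qquad |Y_c-Y_c^0-M_c|\le\Lambda^{-6}\sqrt N.\tag{4}$$

The first bound places both coefficients in (3) between $b_0=1/(\Lambda\sqrt N)$ and $\Lambda/\sqrt N$.

Condition on vectors $\mathbf u_t$ satisfying that first bound. Consider the quantities $Y_c^0/\sqrt N$, together with $Z^0_{c,j}\pm Z^0_{c,j'}$ for $|S|<k$ and distinct $j,j'\notin S$. There are at most $3\Lambda$ of them. Each is a linear form in the null labels with at least $N/(2\Lambda)$ coefficients of magnitude at least $b_0$. For the sum, use the rows of $c$ with $u_j=u_{j'}=1$. For the difference, use those with $u_j=1$ and $u_{j'}=0$.

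Erdős's inequality [15] states that a linear form in independent uniform signs, with $q$ coefficients of magnitude at least $b_0$, lies in a given open interval of length $2b_0$ with probability at most $q^{-1/2}$. So each of our quantities lies in $[-\Lambda^{-4},\Lambda^{-4}]$ with probability at most

$$(\Lambda^{-4}/b_0+1)\sqrt{2\Lambda/N}\le2\Lambda^{-2}.$$

Hence, with probability at least $1-9/\Lambda$, (4) holds and all these quantities exceed $\Lambda^{-4}$ in magnitude. Assume this event, and note that $|Y_c-M_c|\le2\Lambda\sqrt N$.

For (a), we have $|Y_c|\le N\theta\Lambda+2\Lambda\sqrt N<N_c$.

For (b), if there is no edge then $|Y_c-Y^0_c|\le\Lambda^{-6}\sqrt N<|Y_c^0|$. If there is one edge then $|M_c|\ge N\Lambda^{-17}\ge\Lambda^4\sqrt N$, which exceeds $|Y_c-M_c|$.

For (c), if $j$ has no neighbor in $S$, then $M_{c_0}=M_{c_1}=0$. This gives $|Z_{c,j}|\le4\Lambda^2$ and $|Z_{c,j}-Z^0_{c,j}|\le2\Lambda^{-5}$. The values $|Z^0_{c,j}|$ are more than $\Lambda^{-4}$ apart, so their order is preserved. If $j$ has exactly one neighbor in $S$, then $M_{c_0}$ and $M_{c_1}$ have opposite signs. Therefore $|Z_{c,j}|\ge2b_0\Lambda^4\sqrt N-4\Lambda^2>4\Lambda^2$. □

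### 3.3 The mean forest

Let $\operatorname{cut}(\mathbf x)$ be the fraction of edges of $H$ cut by $\mathbf x$. Put

$$\rho=\frac{mk(k-1)|E|}{D^2},\qquad\gamma=\frac{mk^2\Delta}D.$$

LEMMA 4. *For every $\mathbf x\in\{0,1\}^D$,*

$$\Big|\bar F(\mathbf x)-\tfrac12-\rho\big(\operatorname{cut}(\mathbf x)-\tfrac12\big)\Big|\le2\gamma^2+\frac{k^2}D.$$

PROOF. Let $K_1,\dots,K_k$ be the independent candidate sets used along the path of $\mathbf x$, which we call the *real path*. Use the same sets to define a *null path* $i_1,\dots,i_k$ for $\mathbf x$. At step $s$ it tests an unused feature in $K_s$ that maximizes $|Z^0|$. Ties are broken uniformly, and $Z^0=0$ if a child is empty. If $K_s$ has no unused feature, the null path *stalls* and tests a uniformly random unused feature. The probability of a stall is at most $\sum_s(s-1)/D\le k^2/(2D)$.

The null experiment is invariant under permutations of the features. So for any fixed sequence of branch outcomes, the features tested form a uniformly random sequence without repetitions. The path of $\mathbf x$ tests $j_1,\dots,j_k$ exactly when the path with outcomes $x_{j_1},\dots,x_{j_k}$ does. Hence $(i_1,\dots,i_k)$ is also uniform.

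A *hit* is a triple $(s,t,j)$ with $s<t$, $j\in K_t$ and $\{i_s,j\}\in E$. Let $R$ be the number of hits, and let $V$ be the sum of $\sigma_{\{i_s,j\}}(\mathbf x)$ over them. Since $i_s$ is uniform and independent of $K_t$,

$$\mathbb EV=\binom k2\frac{2m}{D^2}\sum_{e}\sigma_e(\mathbf x)=\rho\,(2\operatorname{cut}(\mathbf x)-1).\tag{5}$$

Given the past, the expected number of hits at step $t$ is at most $a_t=(t-1)\Delta m/D$, and $\sum_t a_t\le\gamma/2$. Two given features both lie in $K_t$ with probability at most $(m/D)^2$. So ordered pairs of hits with different $(t,j)$ contribute at most $\gamma^2/4$ to $\mathbb E[R(R-1)]$.

A uniform pair of distinct features has at most $\Delta^2/D$ common neighbors on average. So pairs of hits with the same $(t,j)$ contribute at most $k^3(m/D)\Delta^2/D\le\gamma^2/2$. Altogether $\mathbb E[R(R-1)]\le\gamma^2$.

Define hits of the real path in the same way. The bounds $a_t$ apply to it as well, so it has hits at two different steps with probability at most $\gamma^2/8$. Call an outcome *exceptional* if this happens, if $R\ge2$, if the null path stalls, or if the event of Lemma 3 fails. The probability of an exceptional outcome is at most $\gamma^2+k^2/D$.

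Let $O=2f(\mathbf x)-1$, and let $O^0$ be the sign of $Y^0$ at the end of the null path. We claim that on every other outcome

$$O=O^0\,\mathbf 1[R=0]+V.\tag{6}$$

By Lemma 3(a,c), the two paths agree until the first hit. If $R=0$, they agree throughout and span no edge, so Lemma 3(b) gives $O=O^0$.

Suppose instead that $(s,t,j)$ is the only hit. Then $j$ is unused at step $t$, since otherwise the edge $\{i_s,j\}$ would have caused an earlier hit. It has exactly one neighbor on the path, and no other candidate has any. By Lemma 3(c), the real path tests $j$. The real path has no later hit, so its leaf spans only the edge $\{i_s,j\}$. Lemma 3(b) gives $O=V$. This proves (6).

Negating all null labels preserves the null path and negates $O^0$. Thus $\mathbb E[O^0\mathbf 1[R=0]]=0$. On exceptional outcomes, the two sides of (6) differ by at most $2+R(R-1)$. Therefore $|\mathbb EO-\mathbb EV|\le3\gamma^2+2k^2/D$. The lemma follows from (5) and $\bar F(\mathbf x)=(1+\mathbb EO)/2$. □

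PROOF OF THEOREM 1. Put $A=160/\eta$ and $c_0=1/(16d^2A^2)$. By taking disjoint copies of the given graph, assume that its number $v$ of vertices satisfies $A\varepsilon\le mk^2/v\le2A\varepsilon$. Then $v\le D$.

Form $H$ by replacing each vertex with $\lfloor D/v\rfloor$ copies and each edge with a complete bipartite graph. Leave the remaining features isolated. The maximum cut fraction is unchanged, as one sees by picking a random copy of each vertex.

We have $\Delta\le dD/v$ and $|E|\ge D^2/(8v)$. Hence $\gamma\le2dA\varepsilon$ and $\rho\eta\ge10\varepsilon$, and the error in Lemma 4 is at most $\varepsilon$. Train the forest on the data of Section 3.1. By Lemma 2, with probability at least $0.99$,

$$\big|F(\mathbf x)-\tfrac12-\rho(\operatorname{cut}(\mathbf x)-\tfrac12)\big|\le2\varepsilon\quad\text{for all }\mathbf x.$$

Set $z=\frac12+\rho(\zeta-\frac12)-2\varepsilon$. If a cut of fraction $\zeta$ exists, the target is feasible, so the answer satisfies $F\ge z-\varepsilon$. In the other case, every point satisfies $F\le z-6\varepsilon$. □

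## 4. A LINEAR PROGRAMMING APPROACH

The algorithm has three parts. We lift the feature variables of [11] to local distributions, replace these by independent features, and round without exceeding the budget.

We first delete partitions of infinite cost. We then shift and scale the costs so that they are nonnegative integers and each feature has a partition of cost zero.

### 4.1 Local distributions

A **family of level $R$** [27] gives a distribution $\mu_S$ on assignments to each set $S$ of at most $R$ features. These distributions must agree on common features, which is a linear condition. Any event $h$ involving at most $R$ features then has a well-defined probability $\mu(h)$.

Fix a tree $f$ and a set $S$ with $|S|+k\le R$. For leaves $\lambda$, consider the numbers $\mu(\lambda\wedge\mathbf x_S=a)$. The values at the two children of a node add up to the value at that node. So these numbers form a true joint distribution of a random leaf $\lambda_f$ and an assignment $\mathbf x_S$, even if $\mu$ does not come from a distribution on whole vectors.

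Let $f(\mu)$ be the expected value of this leaf, and put $\bar F(\mu)=\mathbb E_f f(\mu)$. This is linear in $\mu$.

### 4.2 Making the features independent

We write $I$ for mutual information and $\mathrm{KL}$ for relative entropy. The next lemma is the key step. It pays the factor $m$ additively along a path, whereas a density argument would multiply these factors.

LEMMA 5. *Let $\mu$ have level at least $k+1$, and let $\nu$ be the product of its one-feature marginals $\mu_i$. Let $P^f_\mu$ and $P_\nu^f$ be the corresponding laws of $\lambda_f$. For a regrown tree $f$ and an independent uniform feature $i$,*

$$\mathbb E_f\,\mathrm{KL}(P^f_\mu\,\|\,P^f_\nu)\le mk\;\mathbb E_{f,i}\,I_\mu(x_i;\lambda_f).$$

PROOF. For $h$ of depth less than $k$ with $\mu(h)>0$, define

$$J(h,i)=\mathrm{KL}\big(\mu(x_i\in\cdot\mid h)\,\|\,\mu_i\big)\ge0.$$

This does not depend on the rest of the tree.

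Suppose that $h$ tests $i$. Under $\nu$, the law of $x_i$ given $h$ is $\mu_i$ conditioned on the partitions that $h$ allows. That conditioning only increases probabilities on the support of $\mu(x_i\in\cdot\mid h)$. By data processing, the relative entropy between the two laws of the branch taken at $h$ is therefore at most $J(h,i)$.

The chain rule and (1) now give

$$\mathbb E_f\,\mathrm{KL}(P^f_\mu\|P^f_\nu)\le\sum_{h,i}\Pr[h\in f\text{ tests }i]\,\mu(h)J(h,i)\le\frac mD\sum_i\mathbb E_f\sum_{\substack{h\in f\\ \operatorname{depth}(h)<k}}\mu(h)J(h,i).$$

Fix $f$, $i$ and a depth $s$. The nodes at depth $s$, together with the shallower leaves, form a coarsening of the partition into leaves. So the terms at depth $s$ sum to at most $I_\mu(x_i;\lambda_f)$. There are $k$ depths. □

If $\mu$ has level $r+k$ and $|S|<r$, conditioning on an event $\mathbf x_S=a$ of positive probability gives a family $\mu^{S,a}$ of level $k+1$. Let $\nu^{S,a}$ be the product of its marginals.

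LEMMA 6. *If $\mu$ has level $r+k$, then some such pair $(S,a)$ satisfies*

$$\bar F(\nu^{S,a})\ge\bar F(\mu)-k\sqrt{m/r}.$$

PROOF. Draw features $i_1,\dots,i_r$ independently and uniformly. For any fixed tree and fixed features, $(\lambda_f,x_{i_1},\dots,x_{i_r})$ has a true joint law. Since the tree has at most $2^k$ leaves,

$$\sum_{s=1}^rI(x_{i_s};\lambda_f\mid x_{i_1},\dots,x_{i_{s-1}})\le k\ln2.$$

Choose $s$ uniformly, put $S=\{i_1,\dots,i_{s-1}\}$, and draw $a$ from $\mu_S$. Then

$$\mathbb E_{S,a}\,\mathbb E_{f,i}\,I_{\mu^{S,a}}(x_i;\lambda_f)\le (k\ln2)/r.$$

Leaf values lie in $[0,1]$. So Lemma 5, Pinsker's inequality and Jensen's inequality give

$$\mathbb E_{S,a}\big|\bar F(\mu^{S,a})-\bar F(\nu^{S,a})\big|\le\sqrt{\frac{mk^2\ln2}{2r}}.$$

Finally, $\mathbb E_{S,a}\bar F(\mu^{S,a})=\bar F(\mu)$ by linearity. □

### 4.3 Rounding within the budget

LEMMA 7. *Let $D\ge200$, and let $\nu$ be a product distribution with expected cost at most $B$. Draw $\mathbf x$ from $\nu$, and obtain $\mathbf x'$ by moving its 200 most expensive features to partitions of cost zero. With probability at least $1/60$,*

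$$\ell(\mathbf x')\le B\qquad\text{and}\qquad\bar F(\mathbf x')\ge\bar F(\nu)-6k\sqrt{m/D}-200km/D.$$

PROOF. Let $p_i(\mathbf x)$ be the probability that the path of $\mathbf x$ in a regrown tree tests $i$. Then $\sum_ip_i(\mathbf x)\le k$, and (1) gives $p_i(\mathbf x)\le km/D$. Changing only $x_i$ changes $\bar F$ by at most $p_i(\mathbf x)$. The Efron–Stein inequality yields

$$\operatorname{Var}_\nu\bar F\le\tfrac12\,\mathbb E\sum_ip_i(\mathbf x)^2\le\frac{k^2m}{2D}.$$

So $\bar F(\mathbf x)\ge\bar F(\nu)-6k\sqrt{m/D}$ except with probability $1/72$. Passing to $\mathbf x'$ loses at most $200km/D$. It remains to show that $\ell(\mathbf x')\le B$ with probability at least $1/30$.

Put $\xi_i=C_{i,x_i}$. If $\sum_i\Pr[\xi_i>0]<4$, Markov's inequality gives $\ell(\mathbf x')=0$ with probability at least $0.98$. Otherwise let $b>0$ be the largest number with $\sum_i\Pr[\xi_i\ge b]\ge4$. Then $\sum_i\Pr[\xi_i>b]<4$.

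Feige's inequality [16] states that a sum of independent nonnegative variables, each of mean at most 1, is less than its mean plus 1 with probability at least $1/13$. Applied to the variables $\min(\xi_i,b)/b$, it gives

$$\Pr\Big[\sum_i\min(\xi_i,b)<B+b\Big]\ge\frac1{13}.$$

Except with probability $e^{-4}$, some $\xi_i$ is at least $b$. Except with probability $1/50$, at most 200 of them exceed $b$. When all three events hold, we remove every cost above $b$ and at least one cost of $b$ or more. Thus $\ell(\mathbf x')\le\sum_i\min(\xi_i,b)-b<B$. Finally, $1/13-e^{-4}-1/50>1/30$. □

### 4.4 Overall algorithm

THEOREM 2. *Let $0<\varepsilon\le1$. Fix any training set and any $m$-subsampled training procedure of depth at most $k$ whose weights satisfy (2). There is an algorithm that, with probability at least $0.99$ over training, answers each $\varepsilon$-OAE query correctly with probability at least $0.99$. Its running time is $(Dn)^{O(mk^2/\varepsilon^2)}$ times a polynomial in the input size.*

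PROOF. Put $\delta=\varepsilon/6$ and $r=\lceil mk^2/\delta^2\rceil$. If $D<400mk^2/\delta^2$, try all of the at most $n^D$ points. Otherwise proceed as follows.

*Step 1: estimate the mean model.* Grouping leaves by the set of features on their paths, write

$$f(\mu)=\sum_{|S|\le k}\sum_a c_f(S,a)\,\mu_S(a).$$

Leaves are disjoint, so each coefficient lies in $[0,1]$. There are at most $Q=(Dn+1)^k$ coefficients. Let $\hat F$ be the average of $O(Q^2\delta^{-2}\log Q)$ independent regrown trees. By Hoeffding's inequality, with probability at least $0.995$ every averaged coefficient is within $\delta/Q$ of its mean. In that case $|\hat F(\mu)-\bar F(\mu)|\le\delta$ for every family $\mu$ of level at least $k$.

*Step 2: solve the relaxation.* For an integer $B\ge0$, consider the linear program

$$\begin{aligned}\text{maximize}\quad&\hat F(\mu)\quad\text{over families }\mu\text{ of level }r+k,\\ \text{subject to}\quad&\sum_{i,j}C_{i,j}\,\mu(\mathbf x_S=a,\ x_i=j)\le B\,\mu_S(a)\quad\text{for all }|S|<r\text{ and all }a.\end{aligned}\tag{7}$$

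Its value is nondecreasing in $B$. By binary search up to the largest possible cost, find the least $B$ for which the value is at least $z-2\delta$. Let $\mu$ be an optimal solution.

*Step 3: round.* For every $|S|<r$ and every $a$ with $\mu_S(a)>0$, apply the rounding of Lemma 7 to $\nu^{S,a}$, 400 times. Among the resulting points of cost at most $B$, return one that maximizes $F$.

Each step takes time $(Dn)^{O(r+k)}$ times a polynomial. For correctness, assume the events of Lemma 2 and Step 1.

An optimal action $\mathbf x^*$ has $\hat F(\mathbf x^*)\ge z-2\delta$. Its point mass is feasible for (7) with budget OPT. Hence the search succeeds and $B\le\mathrm{OPT}$.

Since $\bar F(\mu)\ge z-3\delta$, Lemma 6 gives a pair with $\bar F(\nu^{S,a})\ge z-4\delta$. By the constraints in (7), this product distribution has expected cost at most $B$. Our lower bound on $D$ makes the loss in Lemma 7 at most $\delta$. So, except with probability $(59/60)^{400}<0.005$, some rounded point has cost at most $B$ and $\bar F\ge z-5\delta$. By Lemma 2, that point has $F\ge z-\varepsilon$. □

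### 4.5 Discussions

**Slack.** A query with target $z+\varepsilon$, if feasible, returns an action that reaches $z$ and costs no more than any action that reaches $z+\varepsilon$. Some slack is necessary. Theorem 1 with $m=1$, $k=2$ and $\varepsilon=8/D$ shows that exact OAE remains NP-hard under randomized reductions.

**Deep trees.** For unpruned trees, replace each internal node at depth $k$ by a leaf of value 0. This can only lower $F$. Suppose an optimal action travels deeper than $k$ in trees of total weight at most $\varepsilon$. Then Theorem 2, applied to the truncated model with target $z-\varepsilon$, answers the original query with slack $2\varepsilon$.

**Limitations.** The algorithm must be able to regrow trees, and its constants are not practical. The upper and lower exponents differ by a logarithmic factor and in their dependence on the slack, which is $1/\varepsilon^2$ against $1/\varepsilon$.

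## 5. RELATED WORK

Following Cui et al. [11], exact formulations were developed for evasion [19], ensemble optimization [23] and counterfactual search; Khouna et al. [20] give a recent comparison. Artelt et al. [4] prove inapproximability of counterfactuals for arbitrary ATMs. Polynomial algorithms are known when the number of features or trees is bounded [10, 24]. Calzavara et al. [9] also connect training to tractability, but they modify training to keep thresholds far apart. Our results concern the subsampling that random forests already perform.

Our algorithm builds on approximation schemes for dense constraint satisfaction problems [3]. Rounding by conditioning is due to Barak, Raghavendra and Steurer [5] and Raghavendra and Tan [26]. Charging the chain rule to the entropy of a short answer, as in Lemma 6, appears in the work of Brandão and Harrow [6].

When $m$ and $k$ are constants, the mean model is a dense instance, and a polynomial scheme is to be expected. The issue is the dependence on these parameters. The bound of Manurangsi and Raghavendra [22] uses a number of levels proportional to inverse density. Here that can be of order $m^k$, which gives nothing at $m=\sqrt D$ even for depth two. The scheme of Fotakis et al. [17] needs more than $D^{k-1}$ constraints. Spectral methods [2, 5] depend linearly on a threshold rank, but the general-arity bound in [2] has an exponent that is exponential in $k$. Lemma 5 gives the exponent $mk^2$, and Lemma 7 preserves the budget exactly.

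Theorem 1 uses the birthday principle of Aaronson, Impagliazzo and Moshkovitz [1]. It also uses the inability of greedy splitting to see pure interactions, studied by Tan et al. [28]. The new task is to make the training procedure itself carry out the reduction. Section 6 draws on routing by random walks [8] and on embedding hard instances as induced subgraphs of random graphs [12].

## 6. THE EFFECT OF THE NUMBER OF TREES

We now show that a condition like (2) is necessary, and determine what happens with fewer trees.

THEOREM 3. *Fix $k\ge2$ and rationals $0<\alpha<1$ and $\kappa>0$. Consider $\varepsilon$-OAE for Breiman forests on $D$ binary features, with depth limit $k$ and*

$$m=\lceil D^\alpha\rceil,\qquad T=\lceil D^\kappa\rceil,\qquad\varepsilon=(\ln D)^{-10}.$$

*Up to a polynomial in the input size, the following times suffice.*

| Case | Number of trees | Time |
|---|---|---|
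| (a) | $\kappa<1-\alpha$ | polynomial |
| (b) | $1-\alpha<\kappa<1$ | $\exp(D^{\kappa+o(1)})$ |
| (c) | $\kappa>1$ | $\exp(D^{\alpha+o(1)})$ |

*Under ETH, neither $\kappa$ in the time for (b) nor $\alpha$ in the time for (c) can be replaced by a smaller constant.*

At the default $\alpha=1/2$, the exponent is thus about $D^{0.99}$ for $D^{0.99}$ trees, but only about $D^{0.5}$ for $D^{1.01}$ trees.

Case (c) follows from Theorems 1 and 2 and Fact 1, since their hypotheses hold for large $D$. We prove the other cases in turn.

### 6.1 Few trees

PROOF OF (a). Join two trees if they test a common feature. By (1), a tree tests a given feature with probability at most $2^km/D$. So it is joined to any fixed tree with probability at most $4^km/D$.

For constant $s$, there are $O(T^s)$ ways to choose $s$ trees and a spanning tree on them. By independence, the probability of a component with at least $s$ trees is

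$$O\big(T^s(4^km/D)^{s-1}\big)=O\big(D^{\kappa-(s-1)(1-\alpha-\kappa)}\big).$$

This is $o(1)$ for a large enough constant $s$.

Each component then involves boundedly many features, and we list all their assignments. Round each component's contribution to $F$ up to a multiple of $\varepsilon/T$. Knapsack dynamic programming finds the cheapest combination with rounded total at least $z$. Its cost is at most OPT, and its true total is at least $z-\varepsilon$. □

### 6.2 An intermediate number of trees

PROOF OF (b). For the upper bound, try all of the at most $2^{kT}$ choices of one leaf per tree. Each choice defines a product set, over which the cost is minimized feature by feature.

For the lower bound, we make the forest a random graph and embed a hard instance in it.

*The forest.* Let $q=\lfloor T/\ln^3D\rfloor$. Only the first $q$ features are nonconstant. On these features, the training rows are $\mathbf 0$ with label $-1$ and the vectors $\mathbf 1-\mathbf e_i$ with label $+1$. Each row is repeated $D$ times.

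We have $mq/D=D^{\Omega(1)}$. So, except with probability $\exp(-D^{\Omega(1)})$, a bootstrap sample contains every distinct row and each impure node is offered an unused nonconstant feature. The root then tests some $i\le q$. Its branch $x_i=1$ is pure, and its other branch is split perfectly by some $j\ne i$. The tree computes $x_i\vee x_j$, and by symmetry the pair $\{i,j\}$ is uniform.

Up to an event of probability $o(1)$, the forest is therefore a multigraph $\Gamma$ with $T$ independent uniform edges on $q$ vertices. The output $F(\mathbf x)$ is the fraction of edges covered by the ones of $\mathbf x$.

*Properties of $\Gamma$.* Let $\bar d=2T/q=\Theta(\ln^3D)$. With probability $1-o(1)$, the following hold.

1. All degrees are $(1+o(1))\bar d$.
2. All nontrivial eigenvalues of the random walk have magnitude at most $1/2$.
3. For distinct vertices $u,u'$, at most two edges join $u'$ to the closed neighborhood of $u$.

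Property 1 follows from Chernoff's bound.

For property 2 we use the matrix Bernstein inequality [29]. For independent centered symmetric $q\times q$ matrices $X_t$ with $\|X_t\|\le2$ and $\|\sum_t\mathbb EX_t^2\|\le\bar d$, it states that

$$\Pr\Big[\big\|\textstyle\sum_t X_t\big\|\ge s\Big]\le2q\exp\big(-s^2/(2\bar d+4s/3)\big).$$

Apply it to the centered adjacency matrices of the edges, with $s=\bar d^{3/4}$. The mean adjacency matrix is within $\bar d/(q-1)$ of a rank-one matrix. So the adjacency matrix has second singular value $o(\bar d)$, and property 1 gives property 2.

A violation of property 3 gives a set of at most five vertices that spans more edges than vertices. The expected number of such sets is $O(\bar d^{\,6}/q)=o(1)$.

Fix such a $\Gamma$, and let $L$ be the least odd integer above $2\log_2q$. By properties 1 and 2, every $L$-step transition probability is at least $1/(2q)$.

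*The embedding.* Let $G$ be an instance of Gap-Vertex-Cover with $v\le q/\ln^6D$ vertices. By taking disjoint copies, assume $v\ge q/(2\ln^6D)$. Map its vertices independently and uniformly into $\Gamma$. For each edge of $G$, independently sample an $L$-step walk conditioned to join the images of its endpoints. This takes polynomial time. By reversibility, the orientation of the edge does not matter.

Call an edge of $G$ *good* if:

- its walk is an induced path, ignoring parallel edges;
- its walk, concatenated with that of any adjacent edge, is an induced path;
- its walk neither meets nor is adjacent to the walk of any disjoint edge.

We compare these walks with *free* walks, which have a uniform start and no conditioning. By the transition bound, one walk has density at most 2 relative to a free walk. The concatenation for two adjacent edges has density at most 4 relative to a free walk of length $2L$. The walks of two disjoint edges have joint density at most 4 relative to two independent free walks.

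If a free walk is an induced path after $t$ steps, property 3 shows that at most $2t$ choices of the next edge destroy this. So a free walk of length at most $2L$ fails to be induced with probability $O(L^2/\bar d)$.

By property 1, a free walk is at a given vertex at a given time with probability at most $2/q$. So two independent free walks meet or are adjacent with probability $O(L^2\bar d/q)$.

Each edge of $G$ thus fails to be good with probability

$$O(L^2/\bar d+vL^2\bar d/q)=O(1/\ln D).$$

By Markov's inequality, with probability $1-o(1)$ the good edges form a subgraph $G'$ that omits only $o(v)$ edges.

*The query.* Let $W$ be the set of vertices on the walks of good edges. Up to parallel edges, $W$ induces the graph obtained from $G'$ by deleting isolated vertices and replacing each edge with a path of length $L$. Subdividing an edge twice raises the vertex cover number $\operatorname{vc}$ by exactly one. Hence

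$$\operatorname{vc}(\Gamma[W])=\operatorname{vc}(G')+|E(G')|(L-1)/2.$$

Let the current input be 0 on $W$ and 1 elsewhere. Use Hamming cost and target $z=1$. Then $\mathrm{OPT}=\operatorname{vc}(\Gamma[W])$.

A correct answer leaves at most $\varepsilon T$ edges uncovered, so its cost lies between $\mathrm{OPT}-\varepsilon T$ and OPT. Since $\varepsilon T=O(q/\ln^7D)=o(v)$, this determines $\operatorname{vc}(G)$ within $o(v)$. The reduction takes polynomial time and $v=D^{\kappa-o(1)}$, so Fact 1 gives the lower bound. □

## 7. CONCLUSIONS

The worst-case hardness of arbitrary tree ensembles does not describe the forests that training produces. When a forest has enough trees, its training set is available, and a small fixed slack is allowed, the exponent of action extraction is $mk^2$ up to a logarithmic factor, assuming Gap-ETH. With fewer trees than features, the problem can be much harder under ETH. The parameters $m_{try}$ and $T$, normally chosen for accuracy, therefore also determine how hard it is to act on the model.

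Two questions remain. One is whether the exponent grows as $1/\varepsilon$ or as $1/\varepsilon^2$. The other is whether the lower bound of Theorem 3(b) holds for constant $\varepsilon$.
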